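\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Closed-Loop Sampling of Graph Signals with Unknown Frequency Support: Bandwidth Plus Coherence Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many vertices must be observed to estimate a graph signal whose $k$ active frequencies are unknown, when each sample may be placed in light of the previous ones. The standard guarantees ask for $k$ \emph{times} a coherence parameter of the graph Fourier basis. We prove that feedback turns this product into a sum. On every graph, for signals with arbitrary support, arbitrary magnitudes and random signs, a polynomial-time algorithm needs $k+\tau$ samples up to logarithmic factors, where $\tau$ is the value of a linear program and never exceeds the coherence. The algorithm tolerates arbitrary perturbations, and its squared error is within a factor $1+\varepsilon$ of their energy. Up to a change in the accuracy parameter, both terms are necessary on every graph. There are graphs with $N$ vertices on which about $\sqrt N$ samples suffice with feedback, whereas $N/8$ are needed without it. A deterministic version covers all sparse signals with $k+K\tau$ samples, where $K$ is a crest factor, and this dependence is also tight. Finally, we apply the method to track a signal whose frequency support changes over time.
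\end{abstract}

\section{Introduction}

Graph signal processing represents data on the vertices of a network in the eigenvector basis of the graph Laplacian \cite{shuman}. Its sampling theory asks which vertices should be observed when only $k$ of the $N$ frequencies are active. If these frequencies are known, the answer does not depend on the graph. Some $k$ vertices determine the signal \cite{chen}, $O(k\log k)$ vertices drawn according to the leverage scores of the band give stable recovery \cite{puy}, and a more careful selection reduces this number to $O(k)$ \cite{chenprice}.

If the frequencies are unknown, the problem is circular: good samples are needed to find the support, and the support is needed to find good samples. Di Lorenzo, Barbarossa, Banelli and Sardellitti \cite[Sec.~IV]{dilorenzo} proposed to close this loop. Their algorithm alternates a thresholded least mean squares (LMS) update with a new choice of the sampling set, and in their simulations it settles on as many samples as there are active frequencies. They gave no guarantee for it. One obstacle is visible at once: $k$ samples selected for a wrong support of size $k$ are fitted exactly by that support, so they cannot refute it. Some exploration is needed, and the question is how much.

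Compressed sensing gives an answer for samples chosen in advance. Let $u_1,\dots,u_N$ be the orthonormal eigenvectors and let $\mu=N\max_{i,v}u_i(v)^2$ be their coherence. Cand\`es and Romberg \cite{cr} showed that $k\mu$ uniform samples, up to logarithms, recover a signal with a fixed support and random signs. Variable density sampling \cite{pvw,kw} replaces $\mu$ by $\tau_0=\sum_v\max_iu_i(v)^2$, but the product remains. It is costly on graphs whose eigenvectors live on communities, because $\tau_0$ is then at least of the order of the number of communities. The closest result to ours is due to Adcock, Boyer and Brugiapaglia \cite{abb}. Their Theorem 3.8 implies that $O((k+\tau_0)\log^2N)$ samples suffice for random signs, provided that the sampling density is built from the \emph{true support}. They explored an adaptive substitute for this knowledge numerically.

The known benefits of feedback in sparse recovery are more modest. With arbitrary linear measurements, it saves a logarithmic factor in their number \cite{ipw}, and at most a logarithmic factor in the minimax error \cite{acd}. With Fourier samples it saves at most a factor $\log\log N$ over the rate $k\log(N/k)$ \cite{hikp}, although it can help more under block sparsity \cite{cksz}. Davenport, Massimino, Needell and Woolf \cite{dmnw} proved similar limits for incoherent ensembles. For coherent ones they proposed design-based algorithms, supported by experiments and an analysis of $1$-sparse signals. Polynomial gains are known in problems with a built-in block structure, where one first estimates the energy of each block and then samples accordingly \cite{ks,heinrich}. A general eigenbasis has no such blocks.

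\noindent\textbf{Contribution:} We show that a closed loop attains, on every graph and without knowing the support, the additive rate that \cite{abb} obtains with that knowledge. We introduce a covering number $\tau_\delta\le\tau_0\le\mu$ of the eigenbasis, and a crest factor $K$ of the signal, which is $O(\log N)$ for random signs and never exceeds $k$. At fixed accuracy and up to logarithmic factors, Theorem~\ref{th:main} gives stable recovery from
\[
k+K\tau_\delta\quad\text{samples},\qquad \delta=\Theta(1/K).
\]
Theorem~\ref{th:lower} shows that every graph requires a number of samples of order $k+\tau_\delta$, with $\delta$ proportional to the accuracy requested. For random signs, the algorithm is therefore nearly optimal graph by graph, in the sense of Corollary~\ref{cor:opt}. Theorem~\ref{th:gap} shows that neither the feedback nor the factor $K$ can be removed. The upper bound uses only orthonormality, so it applies to sampling in any orthonormal basis. To our knowledge, no additive bound of this generality was known.

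Sec.~II collects the definitions and two elementary tools. Sec.~III presents and analyzes the algorithm, Sec.~IV proves the lower bounds, and Sec.~V treats time-varying signals. Sec.~VI concludes the paper.

\section{Graph Signal Processing Tools}

Let $U=[u_1,\dots,u_N]$ be a known real orthonormal eigenbasis of the Laplacian of a weighted undirected graph with vertex set $\V=\{1,\dots,N\}$. We use $v$ for vertices and $i$ for frequencies. The signal $Us$ has bandwidth at most $k$ if $s$ is $k$-sparse. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

For $\Ss\subseteq\V$, the projector $D_\Ss$ sets to zero the entries outside $\Ss$. For a frequency set $\R$, the matrix $U_\R$ collects the corresponding columns of $U$, and $s_\R$ is $s$ with the other entries set to zero. The leverage scores of $\R$ are $\ell_\R(v)=\sum_{i\in\R}u_i(v)^2$, and they sum to $|\R|$.

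\noindent\textbf{Covering Number:} For $0\le\delta<1$, define
\begin{equation}\label{eq:tau}
\tau_\delta=\min\Big\{\sum_vp_v:\ p\ge0,\ \ \sum_v\big(u_i(v)^2-p_v\big)_+\le\delta\ \text{ for all } i\Big\}.
\end{equation}
This is the least mass of a profile that covers all but a fraction $\delta$ of the energy of each single eigenvector. It is the value of a linear program, it is nonincreasing in $\delta$, and it does not depend on $k$. We have $1-\delta\le\tau_\delta\le\tau_0\le\mu$.

\noindent\textbf{Crest Factor:} Let $[s]_t$ be the vector obtained by clipping each entry of $s$ to $[-t,t]$. We call $s$ \emph{$K$-regular} if
\begin{equation}\label{eq:reg}
\big(U[s]_t\big)_v^2\le K\sum_i\min\{s_i^2,t^2\}\,u_i(v)^2\qquad\text{for all }v\in\V,\ t>0 .
\end{equation}
Thus $K$ limits constructive interference among the active frequencies. The property is invariant under scaling of $s$. By the Cauchy--Schwarz inequality, every $k$-sparse vector is $k$-regular. Typical vectors do much better.

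\begin{lemma}\label{lem:signs}
Let $s$ be $k$-sparse, with arbitrary support and magnitudes and independent uniform signs. With probability at least $1-\beta$, it is $K$-regular for $K=4\ln(4kN/\beta)$.
\end{lemma}
\begin{proof}
Order the active frequencies by increasing magnitude. For each $t$ we have $[s]_t=s_\F+t\operatorname{sign}(s)_{\F'}$, where $\F$ is an initial segment of this order and $\F'$ is the complementary final segment. Over all vertices and nonempty segments, there are at most $2kN$ sums $(Us_\F)_v$ and $(U\operatorname{sign}(s)_{\F'})_v$. By Hoeffding's inequality, the square of each exceeds $K/2$ times its variance with probability at most $2e^{-K/4}$. A union bound and $(a+b)^2\le2a^2+2b^2$ give \eqref{eq:reg}.
\end{proof}

\noindent\textbf{Robust Averaging:} We shall use the median-of-means method \cite{ny} in the following form.

\begin{lemma}\label{lem:mean}
Let $0<\alpha\le1$ and $0<\beta\le1/2$.

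(a) From $O(\alpha^{-2}\log(1/\beta))$ independent copies of a random vector $X$, one can estimate $\mathbb EX$ within $\alpha(\mathbb E\|X\|^2)^{1/2}$ with probability at least $1-\beta$, without knowing $\mathbb E\|X\|^2$.

(b) Let $Y$ be a matrix with $N$ rows, whose row $v$ becomes known when vertex $v$ is sampled. From $O(|\R|\alpha^{-2}\log(1/\beta))$ samples, one can estimate $U_\R^TY$ within $\alpha\|Y\|$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
(a) Put $\sigma^2=\mathbb E\|X\|^2$. An average of $\lceil36/\alpha^2\rceil$ copies is within $\alpha\sigma/3$ of $\mathbb EX$ with probability at least $3/4$. Among $O(\log(1/\beta))$ independent averages, more than half have this property, except with probability $\beta$. Return the average that is the center of the smallest ball containing more than half of them. That ball has radius at most $2\alpha\sigma/3$ and contains an accurate average.

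(b) Draw $v$ with probability $\ell_\R(v)/|\R|$ and put $X=|\R|\,U_\R^TD_{\{v\}}Y/\ell_\R(v)$. Then $\mathbb EX=U_\R^TY$ and $\mathbb E\|X\|^2\le|\R|\,\|Y\|^2$, so (a) applies.
\end{proof}

\section{Closed-Loop Estimation of Graph Signals}

Fix $1\le K\le k\le N$. The observed signal $x\in\mathbb R^N$ is arbitrary, and includes any noise or model mismatch. It is fixed before the algorithm makes its random choices, and sampling vertex $v$ reveals $x_v$. We compare the estimation error with
\[
\eta(x)=\min\{\|x-Us\|:\ s\text{ is $k$-sparse and $K$-regular}\}.
\]
An \emph{$(\varepsilon,\zeta)$-sampler} is a randomized algorithm that, given $A>0$, samples vertices one after another and, for every $x$ with $\|x\|\le A$, returns with probability at least $3/4$ an estimate satisfying
\begin{equation}\label{eq:goal}
\|x-\hat x\|^2\le(1+\varepsilon)\,\eta(x)^2+\zeta^2A^2 .
\end{equation}
Here $\zeta$ is a numerical precision, whose cost will be logarithmic. A sampler is \emph{open-loop} if its sampling set does not depend on the observed values.

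Throughout this section $0<\varepsilon\le1$, and
\begin{equation}\label{eq:par}
\gamma=\frac{\varepsilon}{1000},\qquad J=\Big\lceil\log_2\frac K{\gamma^2}\Big\rceil,\qquad\delta=2^{-J}.
\end{equation}
Hence $\gamma^2/2<K\delta\le\gamma^2$. We write $L=\log(N/(\gamma\beta))$, where $\beta\le1/2$ is a failure probability. The constants in $O(\cdot)$ are absolute.

\subsection{Learning the Envelope}

The exploration step does not look for the support. It looks for an envelope of the signal that is rarely exceeded, as measured by the energy profile of \emph{every} eigenvector. This involves $N$ conditions rather than $\binom Nk$, so its cost is independent of $k$. The proof uses weight doubling, in the manner of \cite{clarkson,bg}.

\begin{lemma}\label{lem:env}
Let $\|r\|\le1$. From $O(\tau_\delta\delta^{-1}L^2)$ samples of $r$, one can compute $\nu\in\mathbb R_+^N$ such that, with probability at least $1-\beta$,
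\begin{equation}\label{eq:env}
\sum_v\nu_v\le5J,\qquad\sum_{v:\ r_v^2>2^j\nu_v}u_i(v)^2\le3\cdot2^{-j}\quad\text{for all $i$ and }1\le j\le J .
\end{equation}
\end{lemma}
\begin{proof}
Let $p$ attain \eqref{eq:tau}. Put $f_i(v)=\min\{u_i(v)^2,p_v\}$ and $f_i(\Ss)=\sum_{v\in\Ss}f_i(v)$. Fix $\alpha=2^{-j}$ with $1\le j\le J$. Starting from weights $w_i=1/N$, maintain
\[
\nu^\alpha=\sum_iw_if_i,\qquad\Hh=\{v:\ r_v^2>\nu^\alpha_v\}.
\]
Perform $\lfloor\log_2(5N/\alpha)\rfloor+1$ rounds. In each, draw $O(\tau_\delta\alpha^{-1}L)$ fresh vertices from the distribution $p/\tau_\delta$, and estimate every $f_i(\Hh)$ by averaging $\tau_\delta f_i(v)\mathbf 1_\Hh(v)/p_v$. Then double each $w_i$ whose estimate is at least $\alpha$.

The averaged variables lie in $[0,\tau_\delta]$. By the multiplicative Chernoff bounds, except with probability $\beta/J$, the following holds in all rounds: every $i$ with $f_i(\Hh)\ge2\alpha$ is doubled, and no $i$ with $f_i(\Hh)\le\alpha/2$ is doubled. In one round, $\sum_iw_i$ then increases by
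\[
\sum_{i\text{ doubled}}w_i\le\frac2\alpha\sum_{i\text{ doubled}}w_if_i(\Hh)=\frac2\alpha\sum_{v\in\Hh}(\text{increase of }\nu_v^\alpha).
\]
A round that starts with $v\in\Hh$ ends with $\nu^\alpha_v\le2r_v^2$. The increases of $\nu_v^\alpha$ over all such rounds therefore total at most $2r_v^2$. It follows that
\[
\sum_v\nu^\alpha_v\le\sum_iw_i\le1+4/\alpha\le5/\alpha .
\]
The set $\Hh$ only shrinks. If $f_i(\Hh)\ge2\alpha$ at the end, then $w_i$ was doubled in every round and exceeds $5/\alpha$, which is impossible. Thus $\sum_{v\in\Hh}u_i(v)^2\le2\alpha+\delta\le3\alpha$ for every $i$.

Set $\nu=\sum_\alpha\alpha\nu^\alpha$, summing over the $J$ values of $\alpha$. Since $\nu/\alpha\ge\nu^\alpha$, this satisfies \eqref{eq:env}. The sample count follows from $\sum_\alpha1/\alpha\le2/\delta$.
\end{proof}

\subsection{Sampling Strategy}

Suppose first that $r=Us$, with $s$ regular. By \eqref{eq:reg} and \eqref{eq:env}, the vertices where $r_v^2>\nu_v/\delta$ carry energy at most $3K\delta$. We may discard them, and estimate all Fourier coefficients of the remainder by sampling from $\nu$. This gives a first approximation.

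The step cannot simply be repeated, because the residual need not be regular. The frequencies that were missed depend on the signs of $s$, and may interfere constructively. We deal with this by enlarging the envelope in two ways. It must cover the peaks of the current estimate, clipped at each scale. It must also grow whenever the part of the residual above it correlates with the band found so far.

We first define the update used once a band is selected. Let $\hat s$ be supported on $\R$ and let $r=x-U\hat s$. The operation $\Fit(\hat s,\R)$ estimates $U_\R^Tr$ within $\gamma\|r\|$ by Lemma~\ref{lem:mean}(b), adds the estimate to $\hat s$, and keeps the $k$ entries of largest magnitude. This is a hard-thresholded LMS step as in \cite{dilorenzo}, with a robustly averaged gradient. When the estimate is accurate, the output $\hat s^+$ satisfies
\begin{equation}\label{eq:fit}
\|x-U\hat s^+\|\le\|x-Us'\|+2\gamma\|r\|\quad\text{for every $k$-sparse $s'$ supported on }\R .
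\end{equation}
Indeed, if $h$ is the estimation error, then $\hat s^+$ is the best such $s'$ for the signal $x+U_\R h$, which is within $\gamma\|r\|$ of $x$.

Next, set
\[
\Lambda=\lceil\log_2(2\sqrt k/\gamma)\rceil,\qquad g=\gamma/\sqrt\Lambda,\qquad t_l=2^l\gamma/\sqrt k\quad(0\le l\le\Lambda),
\]
so that $t_\Lambda\ge2$. A profile $b\in\mathbb R_+^N$ divides the vertices into the levels
\[
\V_0=\{|r_v|\le t_0b_v\},\qquad\V_l=\{t_{l-1}b_v<|r_v|\le t_lb_v\}\ \ (0<l<\Lambda),\qquad\V_\Lambda=\{|r_v|>t_{\Lambda-1}b_v\}.
\]
Write $r^l=D_{\V_l}r$ and $\Hh=\V\setminus\V_0$. These sets are not known in advance, but sampling a vertex reveals its level. The initial profile is
\begin{equation}\label{eq:b}
b_v^2=\frac{\nu_v}{\delta t_0^2}+\frac1{\gamma^2}\Big(K\ell_{\R_0}(v)+\sum_{l=1}^\Lambda\frac{(U[\hat s]_{t_l})_v^2}{t_l^2}\Big),\qquad\R_0=\operatorname{supp}\hat s .
\end{equation}
The resulting procedure is Algorithm~\ref{alg:refine}. Each of its steps uses fresh random draws.

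\begin{algorithm}[ht]
\caption{Refinement of a $k$-sparse estimate $\hat s$ at scale $\rho$}\label{alg:refine}
Divide $x$ and $\hat s$ by $\rho$, and let $r=x-U\hat s$.
\begin{enumerate}
\item Compute $\nu$ by Lemma~\ref{lem:env} and $b$ by \eqref{eq:b}.
\item Drawing vertices with probabilities $b_v^2/\|b\|^2$, estimate $\ip{u_i}{r^l}$ within $\gamma t_l$, for all $i$ and $0\le l<\Lambda$. Let $\R$ consist of $\R_0$ and all $i$ whose estimate exceeds $2\gamma t_l$ in magnitude for some $l$.
\item Compute an estimate $\hat G$ of $G=U_\R^T[r^1,\dots,r^\Lambda]$ within $g$, by Lemma~\ref{lem:mean}(b).
\item If $\|\hat G\|>2g$, let $z_v$ be the norm of row $v$ of $U_\R\hat G/\|\hat G\|$, replace each $b_v^2$ by $b_v^2+4z_v^2/(gt_0)^2$, and go back to Step 2.
\item Return $\hat s^+=\rho\,\Fit(\hat s,\R)$.
\end{enumerate}
\end{algorithm}

\subsection{Error Analysis}

The next theorem shows that one refinement reduces the excess error to a small fraction of $\rho^2$, whatever the current estimate is.

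\begin{theorem}\label{th:refine}
Let $\hat s$ be $k$-sparse and $\|x-U\hat s\|\le\rho$. With probability at least $1-\beta$, Algorithm~\ref{alg:refine} stops after
\begin{equation}\label{eq:cost}
O\big(\varepsilon^{-9}kL^4+\varepsilon^{-2}K\tau_\delta L^2\big)
\end{equation}
samples and returns a $k$-sparse vector such that
\begin{equation}\label{eq:contract}
\|x-U\hat s^+\|\le(1+2\gamma)\rho,\qquad\|x-U\hat s^+\|^2\le\eta(x)^2+83\gamma\rho^2 .
\end{equation}
\end{theorem}
\begin{proof}
By scaling, take $\rho=1$. We first assume that \eqref{eq:env} holds and that all estimates have the prescribed accuracy. We count the samples needed for this at the end.

\emph{Termination.} Suppose that Step 4 enlarges $b$. Then $\|z\|=1$ and
\[
g<\|\hat G\|-g\le\ip{G}{\hat G/\|\hat G\|}\le\sum_{v\in\Hh}|r_v|z_v ,
\]
where the last inequality holds because each vertex belongs to only one level. The vertices with $z_v<g|r_v|/2$ contribute at most $g/2$ to the sum. By Cauchy--Schwarz, the other vertices of $\Hh$ carry residual energy greater than $g^2/4$. After the update they satisfy $|r_v|\le2z_v/g\le t_0b_v$, so they leave $\Hh$. No vertex ever enters $\Hh$. There are therefore at most $4/g^2=4\Lambda/\gamma^2$ updates. Each adds $4/(gt_0)^2$ to $\|b\|^2$, so at all times
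\begin{equation}\label{eq:bnorm}
\|b\|^2\le k\gamma^{-2}\big(5J/\delta+K+\Lambda+16\Lambda^2\gamma^{-4}\big).
\end{equation}
Every $i\in\R\setminus\R_0$ has $|\ip{u_i}{r^l}|>\gamma t_0$ for some $l$. Since $\sum_{i,l}\ip{u_i}{r^l}^2\le1$, we also have $|\R|\le k+k\gamma^{-4}$.

\emph{The missed frequencies.} Consider the final $b$ and $\R$, for which $\|G\|\le3g$. Assume for now that $\eta(x)\le1$, and let $s$ attain $\eta(x)$. Then $\|s-\hat s\|\le2$. Put $a=s-s_\R$. As $\hat s$ vanishes outside $\R$, we have $\|a\|\le2$. We claim that
\begin{equation}\label{eq:claim}
\ip r{Ua}\le39\gamma .
\end{equation}
To prove this, clip $a$ at a different height on each level:
\begin{equation}\label{eq:split}
\ip r{Ua}=\sum_{l=0}^\Lambda\ip{r^l}{U(a-[a]_{t_l})}+\ip{r^0}{U[a]_{t_0}}+\sum_{l=1}^\Lambda\ip{r^l}{U[a]_{t_l}} .
\end{equation}
In the first sum, the term $l=\Lambda$ vanishes because $t_\Lambda\ge2$. For $l<\Lambda$ and $i\notin\R$, Step 2 ensures $|\ip{u_i}{r^l}|\le3\gamma t_l$. The first sum is thus at most
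\[
\sum_i|a_i|\sum_{l:\ t_l<|a_i|}3\gamma t_l\le6\gamma\|a\|^2\le24\gamma .
\]
The middle term of \eqref{eq:split} is at most $t_0\sqrt k=\gamma$.

For the last sum we cannot use regularity of $a$, which may fail. Instead, we write
\begin{equation}\label{eq:three}
[a]_{t_l}=[s]_{t_l}-[\hat s]_{t_l}+d^l,\qquad d^l=[\hat s]_{t_l}-[s_\R]_{t_l},
\end{equation}
and bound the three contributions separately. If $v\in\V_l$ with $l\ge1$, then $t_lb_v<2|r_v|$. Since $b$ is at least its initial value \eqref{eq:b}, this gives
\begin{equation}\label{eq:point}
t_l\sqrt{K\ell_{\R_0}(v)}\le2\gamma|r_v|,\qquad\big|(U[\hat s]_{t_l})_v\big|\le2\gamma|r_v| .
\end{equation}
Moreover, every $v\in\Hh$ has $r_v^2>\nu_v/\delta$. Let $q_v=\sum_{i\notin\R_0}s_i^2u_i(v)^2$. By \eqref{eq:env} with $j=J$,
\[
K\sum_{v\in\Hh}q_v\le3K\delta\sum_{i\notin\R_0}s_i^2\le12\gamma^2 .
\]
Regularity of $s$ gives $|(U[s]_{t_l})_v|\le t_l\sqrt{K\ell_{\R_0}(v)}+\sqrt{Kq_v}$. Using \eqref{eq:point} and Cauchy--Schwarz, we obtain
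\[
\sum_{l\ge1}\big|\ip{r^l}{U[s]_{t_l}}\big|\le2\gamma+\sqrt{12}\,\gamma\le6\gamma,\qquad\sum_{l\ge1}\big|\ip{r^l}{U[\hat s]_{t_l}}\big|\le2\gamma .
\]
Finally, $d^l$ is supported on $\R$, and $\|d^l\|\le\|\hat s-s_\R\|\le2$ because clipping is nonexpansive. Hence
\[
\sum_{l\ge1}\big|\ip{r^l}{Ud^l}\big|\le2\sum_{l\ge1}\|U_\R^Tr^l\|\le2\sqrt\Lambda\,\|G\|\le6\gamma .
\]
The five bounds add up to \eqref{eq:claim}.

\emph{The new error.} Since $\ip{\hat s}a=0$ and $\ip sa=\|a\|^2$,
\[
\|x-Us_\R\|^2=\eta(x)^2+2\ip r{Ua}-\|a\|^2\le\eta(x)^2+78\gamma .
\]
Applying \eqref{eq:fit} with $s'=s_\R$ and with $s'=\hat s$ yields
\[
\|x-U\hat s^+\|\le\min\big\{1,\sqrt{\eta(x)^2+78\gamma}\big\}+2\gamma .
\]
If $\eta(x)>1$, the same inequality follows from $s'=\hat s$ alone. In both cases it implies \eqref{eq:contract}.

\emph{Number of samples.} We have $J,\Lambda=O(L)$, and the algorithm makes $O(N\Lambda^2\gamma^{-2})$ estimates. Dividing $\beta$ among them and Lemma~\ref{lem:env} leaves a factor $O(L)$ in each use of Lemma~\ref{lem:mean}. Step 1 costs $O(\gamma^{-2}K\tau_\delta L^2)$ samples.

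In Step 2, use $X=\|b\|^2r^l_vu_i(v)/b_v^2$. For $l<\Lambda$, the vector $r^l$ vanishes wherever $b$ does, so $\mathbb EX=\ip{u_i}{r^l}$. Where $b_v>0$, the ratio $(r_v^l)^2/(t_lb_v)^2$ is at most $1$. By \eqref{eq:b}, it is at most $2^j\delta$ if $r_v^2\le2^j\nu_v$. Group the vertices by comparing $r_v^2$ with $2\nu_v,4\nu_v,\dots,2^J\nu_v$. Then \eqref{eq:env} gives
\[
\mathbb EX^2\le\|b\|^2t_l^2\Big(2\delta+\sum_{j=1}^{J-1}2^{j+1}\delta\cdot3\cdot2^{-j}+3\delta\Big)\le6J\delta\|b\|^2t_l^2 .
\]
From \eqref{eq:bnorm}, $\delta\le\gamma^2/K$ and $J/K=O(1/\gamma)$, we get $J\delta\|b\|^2=O(k\gamma^{-5}L^2)$. By Lemma~\ref{lem:mean}(a), one execution of Step 2 costs $O(k\gamma^{-7}L^3)$ samples, which serve all $i$ and $l$. Steps 3 and 5 each cost $O(|\R|g^{-2}L)=O(k\gamma^{-6}L^2)$. Multiplying by the $O(L\gamma^{-2})$ passes through the loop gives \eqref{eq:cost}.
\end{proof}

\subsection{Reconstruction Properties}

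Algorithm~\ref{alg:main} repeats the refinement at geometrically decreasing scales. It does not know $\eta(x)$, so the scale may eventually become too small for Theorem~\ref{th:refine} to apply. A limit on the step length and a final fit keep those late iterations harmless.

\begin{algorithm}[ht]
\caption{Closed-loop estimation with unknown support}\label{alg:main}
Set $\hat s[0]=0$ and $T=\lceil\log_2(1/\zeta)\rceil+1$. For $n=0,\dots,T-1$:
\begin{enumerate}
\item Run Algorithm~\ref{alg:refine} on $\hat s[n]$ at scale $\rho_n=2^{-n}A$, with failure probability $\beta/(2T)$. Interrupt it if it exceeds the budget \eqref{eq:cost}.
\item If it returns $\hat s^+$ with $\|\hat s^+-\hat s[n]\|\le3\rho_n$, set $\hat s[n+1]=\hat s^+$. Otherwise set $\hat s[n+1]=\hat s[n]$.
\end{enumerate}
Return $\hat x=U\Fit\big(\hat s[T],\bigcup_{n\le T}\operatorname{supp}\hat s[n]\big)$, with failure probability $\beta/2$ in this last fit.
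\end{algorithm}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $U$ be any orthonormal basis, $1\le K\le k\le N$, $0<\varepsilon\le1$ and $0<\zeta,\beta\le1/2$. For every $x$ with $\|x\|\le A$, Algorithm~\ref{alg:main} returns a signal of bandwidth at most $k$ that satisfies \eqref{eq:goal} with probability at least $1-\beta$. It samples
\begin{equation}\label{eq:main}
O\Big(\big(\varepsilon^{-9}kL^4+\varepsilon^{-2}K\tau_\delta L^2\big)\log(1/\zeta)\Big)
\end{equation}
vertices, where $\delta=\Theta(\varepsilon^2/K)$ is given by \eqref{eq:par} and now $L=\log(NT/(\gamma\beta))$. Apart from solving the linear program \eqref{eq:tau} once, it uses a number of arithmetic operations polynomial in $N$, $1/\varepsilon$ and $\log(1/(\zeta\beta))$.
\end{theorem}
\begin{proof}
Each of the $T$ refinements respects its budget, and the last fit involves at most $kT$ frequencies. This gives \eqref{eq:main}. The computations are averages, comparisons and matrix products of polynomial size.

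Write $\eta=\eta(x)$ and $E_n=\|x-U\hat s[n]\|$, so that $E_0\le\rho_0$. Let $m$ be the first index with $E_{m+1}>\rho_{m+1}$, or $m=T-1$ if there is none. Refinements $0,\dots,m$ satisfy the hypothesis of Theorem~\ref{th:refine}. Given the past, a refinement that satisfies this hypothesis fails with probability at most $\beta/(2T)$. With probability at least $1-\beta$, therefore, all of them succeed and so does the last fit. Their outputs are accepted, because \eqref{eq:contract} bounds the step length by $(2+2\gamma)\rho_n$.

If $m<T-1$, then $\rho_m^2/4<\eta^2+83\gamma\rho_m^2$, which implies $\rho_m^2\le8\eta^2$. If $m=T-1$, then $\rho_m\le\zeta A$. In either case
\begin{equation}\label{eq:rho}
\rho_m^2\le8\eta^2+\zeta^2A^2 .
\end{equation}
The limit on the step length gives $E_T\le E_m+3\sum_{n\ge m}\rho_n\le7\rho_m$. Applying \eqref{eq:fit} to the last fit, with $s'=\hat s[m+1]$, we find $\|x-\hat x\|\le E_{m+1}+14\gamma\rho_m$. Squaring and using both parts of \eqref{eq:contract},
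\[
\|x-\hat x\|^2\le\eta^2+\big(83\gamma+28\gamma(1+2\gamma)+196\gamma^2\big)\rho_m^2\le\eta^2+112\gamma\rho_m^2 .
\]
Since $896\gamma\le\varepsilon$, inequality \eqref{eq:rho} now yields \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:signs}
Let $x=Us+e$ and $\|x\|\le A$, where $s$ is as in Lemma~\ref{lem:signs} and $e$ is arbitrary, possibly depending on $s$. For fixed $\varepsilon$ and $\zeta=N^{-O(1)}$, Algorithm~\ref{alg:main} uses $O((k+\tau_\delta)\log^5N)$ samples, with $\delta=\Omega(1/\log N)$, and achieves
\[
\|x-\hat x\|^2\le(1+\varepsilon)\|e\|^2+\zeta^2A^2
\]
with probability at least $1-1/N$. If $e=0$ and all nonzero $|s_i|$ exceed $\zeta A$, then $k$ further samples determine $s$ exactly.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:signs} and Theorem~\ref{th:main} with $\beta=1/(2N)$ and $K=\min\{k,4\ln(8kN^2)\}$. In the noiseless case the error is at most $\zeta A$, so the frequency support $\R$ of $\hat x$ contains that of $s$. It remains to sample $|\R|\le k$ vertices whose rows of $U_\R$ are linearly independent.
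\end{proof}

The proofs in this section use only that the columns of $U$ are orthonormal. If the active frequencies are known to lie in a candidate set, one may delete the other columns and compute $\tau_\delta$ from those that remain. This is useful when the graph has sharply localized eigenvectors that the signal cannot excite.

\section{Limits of Adaptive Graph Sampling}

We now show that both terms of \eqref{eq:main} are needed. The lower bounds place no restriction on computation or on the form of $\hat x$. Put $K_0=\min\{k,4\ln(40kN)\}$.

\subsection{Arbitrary Graphs}

\begin{theorem}\label{th:lower}
Let $U$ be any orthonormal basis, $\varepsilon>0$ and $\zeta\le1/100$. If an $(\varepsilon,\zeta)$-sampler observes at most $M$ vertices, then
\[
M\ge\tau_{\delta'}/4,\qquad\delta'=\frac{\varepsilon+2\zeta}{1+\varepsilon}.
\]
If $K\ge K_0$, then also $M>k/2$.
\end{theorem}
\begin{proof}
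Take $A=1$, and let $\pi_v$ be the probability that $v$ is sampled when the input is zero. Then $\sum_v\pi_v\le M$. We show that $p=4\pi$ is feasible in \eqref{eq:tau} for $\delta'$.

If it is not, there is an $i$ for which $\Ss=\{v:u_i(v)^2>4\pi_v\}$ has $\alpha=\|D_\Ss u_i\|^2>\delta'$. Let $x=D_\Ss u_i/\sqrt\alpha$. This unit vector has inner product $\sqrt\alpha$ with $u_i$, so $\eta(x)^2\le1-\alpha$. Run the sampler on $0$ and on $x$ with the same random choices. The first run visits $\Ss$ with probability at most $\sum_{v\in\Ss}\pi_v\le1/4$. Hence, with positive probability, it avoids $\Ss$ and both runs succeed. The two runs then see the same values and return the same $\hat x$. Success on $0$ gives $\|\hat x\|\le\zeta$, and success on $x$ gives
\[
(1-\zeta)^2\le(1+\varepsilon)(1-\alpha)+\zeta^2 .
\]
This means $\alpha\le\delta'$, a contradiction.

For the second bound, fix a set $\F$ of $k$ frequencies. Let $x=U_\F\xi$ with $\xi$ standard Gaussian, and take $A^2=10k$. By Markov's inequality and Lemma~\ref{lem:signs}, we have $\|x\|\le A$ and $\eta(x)=0$ with probability at least $0.8$. Thus $\|x-\hat x\|^2\le k/1000$ with probability at least $0.6$.

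Condition on the sampler's random choices and on its observations. Suppose that it has visited at most $k/2$ vertices with $\ell_\F(v)>0$. Then $\xi$ is Gaussian with identity covariance on an affine subspace of dimension $d\ge k/2$. A ball has the largest Gaussian measure when centered at the mean, so the conditional probability of an error this small is at most
\[
\mathbb P(\chi_d^2\le d/500)\le(\mathrm e/500)^{d/2}<0.08 .
\]
We conclude that
\begin{equation}\label{eq:half}
\mathbb P\big(\text{more than $k/2$ vertices with $\ell_\F(v)>0$ are sampled}\big)>1/2 ,
\end{equation}
and in particular $M>k/2$.
\end{proof}

Together, Theorems~\ref{th:main} and \ref{th:lower} compare Algorithm~\ref{alg:main} with the best method designed for the particular graph.

\begin{corollary}\label{cor:opt}
Let $K_0\le K=O(\log N)$, $0<\varepsilon\le1$ and $\varepsilon'=\varepsilon^2/(6\cdot10^6K)$. If a graph admits an $(\varepsilon',\varepsilon')$-sampler with $M$ samples, then on that graph, for $\zeta=N^{-O(1)}$, Algorithm~\ref{alg:main} is an $(\varepsilon,\zeta)$-sampler with $M\cdot\operatorname{poly}(\varepsilon^{-1}\log N)$ samples.
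\end{corollary}
\begin{proof}
Since $3\varepsilon'\le\delta$, Theorem~\ref{th:lower} gives $\tau_\delta\le4M$ and $k\le2M$. Substitute these bounds in \eqref{eq:main}, with $\beta=1/4$.
\end{proof}

\subsection{Effect of Feedback and of the Crest Factor}

Consider $Q$ clusters, each a $d$-dimensional hypercube, so that $N=Q2^d$. In cluster $c\in\{0,\dots,Q-1\}$, give the edges in direction $j\in\{0,\dots,d-1\}$ the weight $2^{cd+j}$. Then add a unit weight between all pairs of vertices, which makes the graph connected.

Each nonconstant Walsh function of a cluster, extended by zero, is a Laplacian eigenvector. If it involves the set of directions $\omega$, its eigenvalue is $N+2\sum_{j\in\omega}2^{cd+j}$, and these values are distinct. The remaining eigenvectors have eigenvalue $0$ or $N$ and are constant on each cluster. Every orthonormal eigenbasis therefore has $u_i(v)^2\le2^{-d}$, and $(1-\delta)Q\le\tau_\delta\le Q$.

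\begin{theorem}\label{th:gap}
On this graph, let $K_0\le K\le k\le2^{d-1}$, $\varepsilon>0$ and $\zeta\le1/100$. Every open-loop $(\varepsilon,\zeta)$-sampler needs at least $kQ/4$ samples. Every $(\varepsilon,\zeta)$-sampler needs at least $KQ/8$ samples. Both bounds hold even if \eqref{eq:goal} is required only when $\eta(x)=0$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:half} to $k$ nonconstant Walsh functions of one cluster. The expected number of samples in that cluster is at least $k/4$. For an open-loop sampler this expectation does not depend on the input, so we may add the bounds over the $Q$ clusters.

The second bound uses the Dirac combs of \cite{ds}. Choose an integer $h$ with $K/2<2^h\le K$, so that $h\le d-1$. In one cluster, take the indicator of a subcube obtained by fixing the first $h$ coordinates. Multiply it by the Walsh function of the last coordinate, and normalize. The result combines $2^h$ eigenvectors, so its coefficients are $k$-sparse and $K$-regular. There are $2^hQ$ such signals with disjoint supports. If $M<2^hQ/4$, the run on the zero input, with $A=1$, visits one of these supports with probability less than $1/4$. As in the proof of Theorem~\ref{th:lower}, some $\hat x$ would then be within $\zeta$ of both $0$ and a unit vector, which is impossible.
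\end{proof}

On these graphs, at fixed $\varepsilon$, the closed-loop sample complexity is thus $k+KQ$ up to logarithms, for every $K$ between $K_0$ and $k$. For example, take $Q=2^d=\sqrt N$, $k=\sqrt N/2$ and $K=K_0$. An open-loop method must observe $N/8$ vertices, whereas Algorithm~\ref{alg:main} observes $O(\sqrt N\log^5N)$ at inverse-polynomial precision.

\section{Application to Tracking of Time-Varying Supports}

We return to the streaming problem of \cite{dilorenzo}. At time $n$, samples are taken from $y[n]=x_0[n]+e[n]$. Each $x_0[n]$ has $k$-sparse, $K$-regular Fourier coefficients, and its support may change at every step. The sequences $x_0[n]$ and $e[n]$ do not depend on the sampler's random choices, and they obey known bounds
\[
\|e[n]\|\le\sigma,\qquad\|x_0[n+1]-x_0[n]\|\le\Delta .
\]
We allow several rounds of sampling within one time step. A single refinement per step then suffices.

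\begin{corollary}\label{cor:track}
Let $\rho_0>\|y[0]\|$ and $\rho_{n+1}=\rho_n/2+3\sigma+\Delta$. Starting from zero, obtain $\hat x[n]$ by applying Algorithm~\ref{alg:refine} to $y[n]$ and the previous estimate, at scale $\rho_n$ and with the budget \eqref{eq:cost}. With probability at least $1-n_0\beta$, for all $0\le n<n_0$,
\begin{equation}\label{eq:track}
\|\hat x[n]-x_0[n]\|\le2\max_{|\F|\le2k}\|U_\F^Te[n]\|+\frac{\sqrt\varepsilon}3\big(2^{-n}\rho_0+6\sigma+2\Delta\big).
\end{equation}
\end{corollary}
\begin{proof}
Suppose that the previous estimate is within $\rho_n$ of $y[n]$, as it is for $n=0$. Since $83\gamma\le\varepsilon/9$, Theorem~\ref{th:refine} gives, except with probability $\beta$,
\begin{equation}\label{eq:step}
\|y[n]-\hat x[n]\|^2\le\|e[n]\|^2+\varepsilon\rho_n^2/9 .
\end{equation}
Then $\|y[n+1]-\hat x[n]\|\le(\sigma+\rho_n/3)+2\sigma+\Delta\le\rho_{n+1}$, so the induction continues. The error $h=\hat x[n]-x_0[n]$ has bandwidth at most $2k$, and \eqref{eq:step} reads $\|h\|^2\le2\ip{e[n]}h+\varepsilon\rho_n^2/9$. Solving for $\|h\|$ and using $\rho_n\le2^{-n}\rho_0+6\sigma+2\Delta$ gives \eqref{eq:track}.
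\end{proof}

The first term in \eqref{eq:track} involves only the noise within a band of $2k$ frequencies. The remaining noise and the drift are attenuated by $\sqrt\varepsilon$. No lower bound on the active coefficients is required.

\section{Conclusions}

We have shown that, with closed-loop sampling, the cost of not knowing the frequency support of a graph signal is additive. For signals with random signs it is, up to logarithms, the cost of covering the eigenvectors one at a time, and it does not multiply the bandwidth. The bound is nearly optimal on every graph, and the saving over open-loop sampling can be nearly quadratic. This supports the principle proposed in \cite{dilorenzo}, once an exploration step is added to it.

The results concern sample complexity. We have not optimized the constants or the powers of $1/\varepsilon$ and $\log N$, and they are too large to be used directly as design rules. The comparison in Corollary~\ref{cor:opt} is with a sampler of finer accuracy. Finally, for large crest factors, the factor $K$ is necessary on the graphs of Sec.~IV-B, but our upper and lower bounds for an arbitrary graph differ by that factor. Closing this gap remains open.

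\begin{thebibliography}{99}
\bibitem{shuman} D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, ``The emerging field of signal processing on graphs,'' \emph{IEEE Signal Process. Mag.}, vol. 30, no. 3, 2013.
\bibitem{chen} S. Chen, R. Varma, A. Sandryhaila, and J. Kova\v{c}evi\'c, ``Discrete signal processing on graphs: Sampling theory,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 24, 2015.
\bibitem{puy} G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, ``Random sampling of bandlimited signals on graphs,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 44, no. 2, 2018.
\bibitem{chenprice} X. Chen and E. Price, ``Active regression via linear-sample sparsification,'' in \emph{Proc. COLT}, 2019, arXiv:1711.10051.
\bibitem{dilorenzo} P. Di Lorenzo, S. Barbarossa, P. Banelli, and S. Sardellitti, ``Adaptive least mean squares estimation of graph signals,'' 2016, arXiv:1602.05703.
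\bibitem{cr} E. Cand\`es and J. Romberg, ``Sparsity and incoherence in compressive sampling,'' \emph{Inverse Problems}, vol. 23, no. 3, 2007.
\bibitem{pvw} G. Puy, P. Vandergheynst, and Y. Wiaux, ``On variable density compressive sampling,'' \emph{IEEE Signal Process. Lett.}, vol. 18, no. 10, 2011.
\bibitem{kw} F. Krahmer and R. Ward, ``Stable and robust sampling strategies for compressive imaging,'' \emph{IEEE Trans. Image Process.}, vol. 23, no. 2, 2014.
\bibitem{abb} B. Adcock, C. Boyer, and S. Brugiapaglia, ``On oracle-type local recovery guarantees in compressed sensing,'' arXiv:1806.03789.
\bibitem{ipw} P. Indyk, E. Price, and D. P. Woodruff, ``On the power of adaptivity in sparse recovery,'' in \emph{Proc. FOCS}, 2011, arXiv:1110.3850.
\bibitem{acd} E. Arias-Castro, E. J. Cand\`es, and M. A. Davenport, ``On the fundamental limits of adaptive sensing,'' arXiv:1111.4646.
\bibitem{hikp} H. Hassanieh, P. Indyk, D. Katabi, and E. Price, ``Nearly optimal sparse Fourier transform,'' in \emph{Proc. STOC}, 2012, arXiv:1201.2501.
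\bibitem{cksz} V. Cevher, M. Kapralov, J. Scarlett, and A. Zandieh, ``An adaptive sublinear-time block sparse Fourier transform,'' in \emph{Proc. STOC}, 2017, arXiv:1702.01286.
\bibitem{dmnw} M. A. Davenport, A. K. Massimino, D. Needell, and T. Woolf, ``Constrained adaptive sensing,'' arXiv:1506.05889.
\bibitem{ks} A. Krishnamurthy and A. Singh, ``On the power of adaptivity in matrix completion and approximation,'' arXiv:1407.3619.
\bibitem{heinrich} S. Heinrich, ``Randomized complexity of mean computation and the adaption problem,'' \emph{J. Complexity}, 2024.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{clarkson} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, no. 2, 1995.
\bibitem{bg} H. Br\"onnimann and M. T. Goodrich, ``Almost optimal set covers in finite VC-dimension,'' \emph{Discrete Comput. Geom.}, vol. 14, 1995.
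\bibitem{ds} D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol. 49, no. 3, 1989.
\end{thebibliography}

\end{document}
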